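# Bounds on the Size of BCJR-Invariant $Q$-Graphs for the $(d,\infty)$-RLL Input-Constrained Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes a $Q$-graph needs in order to give a good lower bound on the feedback capacity of the binary erasure channel (BEC) under the $(d,\infty)$-runlength limited (RLL) constraint. Rameshwar and Kashyap (2021) obtained such a bound from a BCJR-invariant input on $2^d+d$ nodes. Let $L_d(N)$ be the best rate of a BCJR-invariant input on at most $N$ nodes. For a fixed erasure probability $\epsilon\in(0,1)$, as $d\to\infty$ with $N$ superpolynomial in $d$, we prove that
$$d\,L_d(N)=(1-\epsilon)\log\frac{1-e^{-\mu\kappa}}{\mu}+\epsilon\log\frac1\epsilon+o(1),\qquad \kappa=\frac{\log N}{h_b(\epsilon)},\quad \mu=\frac{(1-\epsilon)\ln d}{d},$$
where $h_b$ is the binary entropy function. A fraction $\beta\in(0,1)$ of capacity therefore costs $2^{d^{\beta+o(1)}}$ nodes. For all $d\ge1$ and $\epsilon\in(0,1)$, attaining capacity with a BCJR-invariant input takes at least $2^d+d$ nodes, and we find all cases of equality. For $\epsilon$ close enough to $1$, depending on $d$, the least size is $2^{d+O(\log d)}$, although the $Q$-graph upper bound is then tight with $2d+1$ nodes. A lower bound of $2^{\Omega(d^{2/3})}$ nodes holds for every fixed binary-input discrete memoryless channel whose likelihood ratio is not constant under input $0$.

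## I. Introduction

The feedback capacity of a memoryless channel with constrained inputs is the value of a dynamic program whose state is the decoder's belief about the state of the constraint [5]. Such programs are rarely solvable by hand. Sabag, Permuter and Pfister [3] introduced a way around this difficulty, in which the output history is summarized by a node of a finite graph, called a $Q$-graph. Subject to mild regularity conditions, each $Q$-graph gives a single-letter upper bound. It gives a single-letter lower bound when it carries a *BCJR-invariant* input, that is, an input under which the node determines the belief. Such an input also comes with a simple coding scheme [4].

Our main setting is the BEC under the $(d,\infty)$-RLL constraint, which allows at most one $1$ in any $d+1$ consecutive inputs. The case $d=1$ was solved in [6]. Peled, Sabag and Permuter [7] showed that the converse used there, which reveals erasures to the encoder in advance, is not always tight for $d=2$. Rameshwar and Kashyap [1] constructed, for every $d$, a BCJR-invariant input on a graph with $2^d+d$ nodes built from a de Bruijn graph. Its rate equals capacity for $d=1$, and for $d=2$ with small $\epsilon$. They left the structure of the optimal $Q$-graph to future work. Their later paper [2] gives an upper bound from a graph with $2d+1$ nodes. It also asserts that this bound is always achievable, which is not so (see Section II-D).

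We ask whether the exponential size of the graph in [1] is necessary, and what rate can be obtained with a given number of nodes. Small graphs suffice for the solved channels discussed in [4], where the question of a cardinality bound is raised. For the BEC with $d=1$, [3] uses two nodes for the upper bound and three for the lower bound. The number of graphs that an exhaustive search must examine is bounded from below in [8], and lower bounds on the number of encoder states for noiseless constraints are classical [9]. We know of no earlier lower bound on the size of a $Q$-graph in terms of the rate it achieves.

We determine this trade-off for the BEC to within $o(1/d)$ in rate, for fixed $\epsilon$ and all superpolynomial sizes. We also show that no graph smaller than that of [1] attains capacity, and we extend the obstruction to other binary-input channels. These results concern exact BCJR invariance. They are not lower bounds on the complexity of arbitrary codes.

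The main observation is that the belief remembers the likelihood ratio at every recent channel use in which a $1$ might have been sent. A small graph must therefore leave most channel uses idle. We quantify this by a count resembling the leaf-entropy argument for parse trees [13]. We then combine the count with a test-distribution converse, in the spirit of [10], applied to the times between received $1$s, as for timing channels [11].

## II. Notation and Preliminaries

### A. Notation

We write $\log$ for the base-2 logarithm, $\ln$ for the natural logarithm, and $\bar\alpha=1-\alpha$. The point mass at $s$ is $\mathbf e_s$. A channel use is called a *slot*.

### B. Problem Definition

Let $W$ be a binary-input memoryless channel with a finite output alphabet and output distributions $W_0,W_1$. Put $W_\delta=\bar\delta W_0+\delta W_1$, and let $I(\delta)$ be the mutual information when $P(X=1)=\delta$. Unless stated otherwise, $W$ is the BEC with outputs $\{0,?,1\}$ and $0<\epsilon<1$, so that $I(\delta)=\bar\epsilon h_b(\delta)$.

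Let $d\ge1$. The *state* $s\in\{0,\dots,d\}$ is the number of $0$s sent since the last $1$, capped at $d$. A $1$ may be sent only in state $d$. A *strategy* is a randomized rule that chooses each input from past inputs and outputs and obeys this constraint. By [5] (see also [3, Theorem 1]), the feedback capacity with a known initial state is
$$C_d=\lim_{n\to\infty}\frac1n\max\sum_{t=0}^{n-1}\mathbb E\,I(\delta_t),\qquad \delta_t=P(X_t=1\mid Y_0,\dots,Y_{t-1}),\tag{1}$$
where the maximum is over strategies. For the BEC, concavity gives $C_d\le\bar\epsilon\,h_b\big(\frac1{d+1}\big)$.

### C. $Q$-graphs and BCJR-invariant inputs

A $Q$-graph is a finite irreducible directed graph in which the current node $q$ and the output $y$ determine the next node $\Phi(q,y)$. An input distribution $P(x|s,q)$ makes the pair (state, node) a Markov chain. We require this chain to have a single closed class, which is aperiodic. Let $\pi$ be its stationary distribution. Nodes with $\pi(q)=0$ are ignored.

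The *belief* at $q$ is $\theta_q=\pi(\cdot|q)$. We put $\delta_q=P(X=1|Q=q)$, so that $\delta_q\le\theta_q(d)$. The input is *BCJR-invariant* if, whenever $W_{\delta_q}(y)>0$, the belief at $q'=\Phi(q,y)$ is the Bayes update of $\theta_q$:
$$\theta_{q'}(0)=\frac{\delta_qW_1(y)}{W_{\delta_q}(y)},\qquad \theta_{q'}(s)=\frac{\theta_q(s-1)W_0(y)}{W_{\delta_q}(y)}\quad(1\le s\le d-1).\tag{2}$$

**Definition II.1.** An *invariant graph* is a $Q$-graph together with a BCJR-invariant input. Its *rate* is $I(X;Y|Q)=\sum_q\pi(q)I(\delta_q)$. A node is *active* if $\delta_q>0$. We write $L_d(N)$ for the supremum of the rates of invariant graphs with at most $N$ nodes. We write $N_d^*$ for the least size of an invariant graph of rate $C_d$, with $N_d^*=\infty$ if there is none.

If the chain starts at $q$ with its state drawn from $\theta_q$, then the belief at the current node is always the posterior of the state. In particular, the nodes alone form an irreducible Markov chain.

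To build an invariant graph, it suffices to specify beliefs, numbers $\delta_q\le\theta_q(d)$ and edges satisfying (2), and to check the condition on the closed class. The input is $P(1|d,q)=\delta_q/\theta_q(d)$ at active nodes and $P(1|d,q)=0$ elsewhere. The specified beliefs are then the stationary ones, as in [1, Section IV-B]. Edges for impossible outputs may be placed arbitrarily.

### D. Bounds on Feedback Capacity

**Theorem II.1** ([3, Theorem 3]). *The rate of an invariant graph is at most $C_d$.*

For the BEC, and for $\delta\in[0,1]$ and $\vec a=(a_0,\dots,a_d)\in[0,1]^{d+1}$, define
$$R(\delta)=\frac{\bar\epsilon\,h_b(\delta)}{1+d\bar\epsilon\delta},\qquad \tilde R(\vec a)=\frac{\bar\epsilon\sum_i\epsilon^ih_b(a_i)}{\sum_i\epsilon^i+d\bar\epsilon\sum_i\epsilon^ia_i},\qquad \epsilon_0=1-\frac1{2\log(3/2)}.$$

**Theorem II.2** ([1]; see also [6]). *There is an invariant graph with $2^d+d$ nodes and rate $\max_{0\le\delta\le1/(d+1)}R(\delta)$. This rate equals $C_d$ if $d=1$, or if $d=2$ and $\epsilon\le\epsilon_0$. It equals $R\big(\frac1{d+1}\big)$ if $d\ge3$.*

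**Theorem II.3** ([2, Lemma IV.3]). *On a certain $Q$-graph with $2d+1$ nodes, the upper bound of [3] gives*
$$C_d\le\sup_{P(x|s,q)}I(X;Y|Q)\le U_d:=\max\Big\{\tilde R(\vec a):a_i\ge0,\ \textstyle\sum_ia_i\le1\Big\}.$$

*Remark.* The further assertion in [2] that $C_d=U_d$ fails for each fixed $\epsilon$ and all large $d$. Let $k=\lfloor d/\ln d\rfloor$, and take $a_i=1/k$ for $i<k$ and $a_i=0$ otherwise. Then $\tilde R(\vec a)\sim(\log d)/d$, whereas $C_d\le(\bar\epsilon+o(1))(\log d)/d$. The scheme in [2] restarts after a received $0$, when some messages may still be barred from sending a $1$. We use the converse of [2], and we prove in Lemma IV.2 that its input probabilities are feasible in the range we need.

### E. Cycles

A *cycle* on the BEC is a strategy that starts in state $d$ at slot $0$, stops at slot $\tau$, and then sends $d$ zeros. Here $\tau$ is a stopping time of the outputs, has finite mean, and is no later than the first received $1$. The length of the cycle is $T=\tau+1+d$.

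For an output word $y=(y_0,\dots,y_\tau)$, let $P_\epsilon(y)$ be the probability of its erasure pattern, and put $F(y)=P(y)/P_\epsilon(y)$. Thus $F$ is the product, over the unerased slots, of $\delta_t$ if $y_t=1$ and $1-\delta_t$ if $y_t=0$. Taking conditional expectations slot by slot gives
$$J:=\mathbb E\sum_{t=0}^{\tau}I(\delta_t)=\mathbb E\log\frac1F.\tag{3}$$
A cycle can be repeated, so (1) and the renewal-reward theorem give
$$J\le C_d\,\mathbb ET.\tag{4}$$

In an invariant graph of positive rate, a received $1$ is followed by $d$ inactive nodes with beliefs $\mathbf e_0,\dots,\mathbf e_{d-1}$, and then by a node $q$ with belief $\mathbf e_d$. Running the graph from $q$ until the next received $1$ defines a cycle, with information $J_q$ and mean length $T_q$. The successive starting nodes form a finite Markov chain. By the ergodic theorem, the rate of the graph is
$$\frac{\sum_q\nu(q)J_q}{\sum_q\nu(q)T_q}\tag{5}$$
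for a stationary distribution $\nu$ of that chain.

## III. Main Results

Our main theorem gives the best rate obtainable from a given number of nodes. Put $\mu=\bar\epsilon(\ln d)/d$ and
$$\Psi(x)=\bar\epsilon\log\frac{1-e^{-\mu x}}{\mu}+\epsilon\log\frac1\epsilon .$$

**Theorem III.1.** *Fix $\epsilon\in(0,1)$. Let $d\to\infty$, and let $N=N(d)$ satisfy $\log N/\log d\to\infty$. With $\kappa=(\log N)/h_b(\epsilon)$,*
$$d\,L_d(N)=\Psi(\kappa)+o(1).$$

*Remark.* When also $\log N=o(d/\log d)$, the right side is $\bar\epsilon\log\kappa+\epsilon\log(1/\epsilon)+o(1)$. In this range the size is doubly exponential in $d$ times the rate.

**Corollary III.1.** *Fix $\epsilon\in(0,1)$ and let $d\to\infty$.*

1. *If $\log N=d^{\beta+o(1)}$ with $\beta\in[0,1]$, then $L_d(N)/C_d\to\beta$. In particular, invariant graphs of polynomial size achieve a vanishing fraction of capacity.*
2. *The least $N$ for which $L_d(N)$ reaches the rate $R\big(\frac1{d+1}\big)$ of [1] satisfies*
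$$\log N\sim h_b(\epsilon)\,\epsilon^{\epsilon/\bar\epsilon}\,(ed)^{1/(2-\epsilon)}.$$
3. *If $\log N\sim x\,h_b(\epsilon)\,d/(\bar\epsilon\ln d)$ for a constant $x>0$, then $d\,(C_d-L_d(N))\to-\bar\epsilon\log(1-e^{-x})$.*

For example, at $\epsilon=1/2$ the rate of [1] can be obtained with $2^{\Theta(d^{2/3})}$ nodes and no fewer. The corollary is proved in Appendix B.

The converse half of Theorem III.1 comes from a bound valid for all $d$ and $N$. For an integer $K\ge1$, let $Z_K(\rho)=\sum_{j=0}^{K-1}2^{-\rho j}$, and let $\rho_K$ be the unique positive solution of
$$(d+1)\rho=\bar\epsilon\log Z_K(\rho)+\epsilon\log\frac1\epsilon.\tag{6}$$
Note that $(d+1)\rho_K\le\bar\epsilon\log K+1$.

**Proposition III.1.** *Let $d,N\ge1$ and $\epsilon\in(0,1)$. Then*
$$L_d(N)\le\max\Big\{\rho_K,\frac{\log(1/\epsilon)}{d+1}\Big\},\qquad K=\min\Big\{d+1,\Big\lceil\frac{\log N}{h_b(\epsilon)}+\frac1\epsilon+1\Big\rceil\Big\}.$$

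The next result concerns attaining capacity exactly.

**Theorem III.2.** *Let $d\ge1$ and $\epsilon\in(0,1)$.*

1. *$N_d^*\ge2^d+d$. Equality holds if and only if $d=1$, or $d=2$ and $\epsilon\le\epsilon_0$.*
2. *There is an $\epsilon_d<1$ such that, for $\epsilon>\epsilon_d$, we have $N_d^*\le(d+1)2^d+d$ and $C_d=U_d$.*

*Remark.* In part 2, both bounds of [3] are exactly tight. The upper bound is tight on $2d+1$ nodes, while the lower bound requires at least $2^d+d$.

Finally, for a general channel $W$, let $\Lambda(y)=W_1(y)/W_0(y)$ on the support of $W_0$.

**Theorem III.3.** *Fix a binary-input memoryless channel with a finite output alphabet, for which $\Lambda$ is not constant on the support of $W_0$. Then $\log N_d^*=\Omega(d^{2/3})$ as $d\to\infty$. If, in addition, some output has $W_0(y)=0<W_1(y)$, then $\log N_d^*=\Omega(d/\log d)$.*

This covers every binary symmetric channel with crossover probability in $(0,1/2)$. Some hypothesis on $W$ is needed, since $d+1$ nodes suffice for the noiseless channel.

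## IV. Construction of $Q$-graphs and Input Distributions

### A. Graphs with few active slots

**Lemma IV.1.** *Fix $0<\gamma<\min\{\epsilon,\bar\epsilon\}$ and an integer $m\ge1$, and put $c=\log\frac1{\epsilon\bar\epsilon}$. For all large integers $b$, and all $d$ with $K:=mb\le d+1$, there is an invariant graph whose size $N$ and rate $R^\circ$ satisfy*
$$\log N\le\log d+\Big(1+\frac1m\Big)\big(h_b(\epsilon)+c\gamma\big)K+o(K),$$
$$(d+1)R^\circ\ge(d+1)\rho_K-\frac{\rho_Kb+2\gamma}{\bar\epsilon}-o(1).$$
*The error terms refer to $b\to\infty$ and are uniform in $d$.*

*Proof.* Write $\rho=\rho_K$, $\ell=d+b$ and $n=\lceil\sqrt K\rceil$.

*The cycle.* For $0\le r<n$ and $0\le j<m$, let block $(r,j)$ consist of the $b$ slots starting at $r\ell+jb$. We call $r$ the round. The blocks are disjoint because $K\le\ell$.

The transmitter draws $A\in\{0,\dots,m-1\}$ with probabilities $p_j=2^{-\rho jb}/Z'$, where $Z'$ is the normalizing constant. In round $r$, it sends a single $1$ in an independently and uniformly chosen slot of block $(r,A)$. Consecutive $1$s are at distance at least $\ell-b+1=d+1$, so the constraint holds. The cycle stops as soon as one of the following occurs:

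- a $1$ is received;
- the current block contains more than $(\epsilon+\gamma)b$ erasures or more than $(\bar\epsilon+\gamma)b$ received $0$s;
- block $(n-1,m-1)$ ends.

*The graph.* Before the stop, a node records the time $t$, the number $z_{r,j}$ of $0$s received so far in each block, and the outputs in the last $m+1$ blocks that have begun. The root is the node with $t=0$.

Given the outputs, $A=j$ has probability proportional to $p_j\prod_r(1-z_{r,j}/b)$. Given also $A=j$, the slot chosen in round $r$ is uniform on those slots of block $(r,j)$ at which no $0$ has been received. Every block that meets the last $d$ slots is among the last $m+1$ blocks begun. The node therefore determines the belief and $\delta_t$, and (2) holds.

After a received $1$, we use a common chain of $d$ inactive nodes. After any other stop, we use a chain of $d$ inactive nodes indexed by the last node and its output. All chains lead to the root.

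From any (state, node) pair, a long enough run of erasures passes through $(d,\text{root})$. Cycles of lengths $d+1$ and $d+2$ both occur. So there is a single closed class, and it is aperiodic.

*The size.* Every recorded block prefix has probability at least $2^{-b(h_b(\epsilon)+c\gamma)}$ under independent erasures. Hence there are at most $2^{b(h_b(\epsilon)+c\gamma)}$ such prefixes of each length, and $t$ determines the lengths. There are at most $n\ell$ values of $t$, and a stop can occur at no more than $nK$ of them. Therefore
$$N\le5nKd\,(b+1)^{mn}\,2^{(m+1)b(h_b(\epsilon)+c\gamma)},$$
which gives the first claim.

*The rate.* Imagine the rounds continuing forever, and let $G$ be the first round whose $1$ is not erased. Then $P(G=r)=\bar\epsilon\epsilon^r$. Let $\mathcal G$ be the event that $G<n$ and that each of the $mn$ blocks has between $(\epsilon-\gamma)b$ and $(\epsilon+\gamma)b$ erasures. By Hoeffding's inequality,
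$$P(\mathcal G^c)\le\epsilon^n+2mn\,e^{-2\gamma^2b}=O(K^{-3}).$$

On $\mathcal G$, the cycle stops at a received $1$ in block $(G,A)$, so $T\le(G+1)\ell+Ab$. By the chain rule, $F$ is the probability that the transmitter's random choices agree with the unerased outputs. Agreement fixes $A$ and the slot in round $G$, and forces the earlier $1$s into erased slots. Hence $F\le p_Ab^{-1}(\epsilon+\gamma)^G$ on $\mathcal G$. Since $bZ'\ge Z_K(\rho)$, on $\mathcal G$ we have
$$\log\frac1F-\rho T\ \ge\ V:=\log Z_K(\rho)-G\log(\epsilon+\gamma)-\rho\ell(G+1).$$
By (6) and $\mathbb EG=\epsilon/\bar\epsilon$,
$$\mathbb EV=-\frac{\rho(b-1)+\epsilon\log(1+\gamma/\epsilon)}{\bar\epsilon}\ge-\frac{\rho b+2\gamma}{\bar\epsilon}.$$

It remains to account for $\mathcal G^c$. We have $\rho\ell=O(\log K)$, so $\mathbb EV^2=O(\log^2K)$, and Cauchy–Schwarz gives $\mathbb E[|V|;\mathcal G^c]=o(1)$. Moreover, $F\le1$ and $\rho T\le\rho\ell(n+1)=O(\sqrt K\log K)$ always. By (3),
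$$J-\rho\,\mathbb ET\ge-\frac{\rho b+2\gamma}{\bar\epsilon}-o(1).$$
The second claim follows because $R^\circ=J/\mathbb ET$ and $\mathbb ET\ge d+1$. ∎

### B. Graphs with periodic input probabilities

The input probabilities in the next lemma are those of [2]. The feasibility estimate adapts [1, Appendix A].

**Lemma IV.2.** *The vector $\big(\frac1{d+1},\dots,\frac1{d+1}\big)$ has a neighbourhood, depending only on $d$, with the following property. For each $\vec a$ in it with $\sum_ia_i\le1$, there is an invariant graph of rate $\tilde R(\vec a)$ with at most $(d+1)2^d+d$ nodes.*

*Proof.* After a received $1$, pass through $d$ inactive nodes, and treat the outputs there as $0$s. At every other slot use $\delta=a_i$, where $i$ is the length of the current run of erasures modulo $d+1$. An active node records the last $d$ outputs and the value of $i$ at the earliest of those slots, taking $i=0$ at inactive slots. By (2), these data determine the belief.

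We must check that $1-\theta(d)+\delta\le1$. Each erased slot among the last $d$ contributes to $1-\theta(d)$ its own input probability, divided by the product of the factors $1-\delta$ at the later slots where a $0$ was received. If all $d$ slots were erased, the condition reads $\sum_ia_i\le1$. If only $k<d$ were erased, then at the uniform vector
$$1-\theta(d)+\delta\le\frac{k(1+1/d)^{d-k}+1}{d+1}<1,$$
because $k(1+1/d)^{d-k}$ is strictly increasing on $\{0,\dots,d\}$ and equals $d$ at $k=d$. These finitely many strict inequalities do not involve $\epsilon$, and they persist in a neighbourhood of the uniform vector.

Take as root the node that records $d$ zeros and $i=0$. From any (state, node) pair, a long enough run of unerased outputs passes through $(d,\text{root})$, and this pair has a loop. So there is a single closed class, and it is aperiodic.

Over the active slots, $i$ has stationary distribution proportional to $\epsilon^i$. An active slot is followed by $d$ inactive ones with probability $\bar\epsilon a_i$. The rate is therefore $\tilde R(\vec a)$. ∎

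## V. Proof of Theorem III.1

We use Proposition III.1, proved in the next section, and the following estimate, proved in Appendix A.

**Lemma V.1.** *Fix $\epsilon$. As $d\to\infty$, uniformly in $1\le K\le d+1$, we have $(d+1)\rho_K=\Psi(K)+o(1)$, and $\rho_K\le2\mu$ for large $d$.*

*Proof of Theorem III.1.* The function $\Psi$ is increasing. Concavity of $1-e^{-\mu x}$ gives
$$\Psi(x)-\Psi(x')\le\log(x/x')\qquad(0<x'\le x).\tag{7}$$
Since $\kappa\to\infty$ and $\mu\to0$, we have $\Psi(\kappa)\to\infty$. Proposition III.1, Lemma V.1 and (7) then give
$$(d+1)L_d(N)\le\Psi(\kappa+1/\epsilon+2)+o(1)=\Psi(\kappa)+o(1).$$

For the reverse inequality, fix a small $\gamma>0$ and put
$$m=\lceil\gamma^{-2}\rceil,\qquad\sigma=\frac{(1-\gamma)h_b(\epsilon)}{(1+1/m)(h_b(\epsilon)+c\gamma)}.$$
Let $K=mb$ be the largest multiple of $m$ not exceeding $\min\{\sigma\kappa,1/(\gamma\mu)\}$. Then $K\to\infty$, and $K\le d+1$ for large $d$.

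The logarithm of the size of the graph in Lemma IV.1 is at most $\log d+(1-\gamma+o(1))\log N$. This is less than $\log N$ for large $d$. Also, $\rho_Kb\le2/(\gamma m)\le2\gamma$. Hence
$$(d+1)L_d(N)\ge\Psi(K)-4\gamma/\bar\epsilon-o(1).$$
By (7) and the definition of $\Psi$,
$$\Psi(K)\ge\Psi(\kappa)-\max\Big\{\log\frac1\sigma,\ \log\frac1{1-e^{-1/\gamma}}\Big\}-o(1).$$
Let $d\to\infty$ and then $\gamma\to0$, so that $\sigma\to1$. This gives $(d+1)L_d(N)=\Psi(\kappa)+o(1)$. Since $L_d(N)\to0$, we may replace $d+1$ by $d$. ∎

## VI. Proof of Proposition III.1

### A. Counting beliefs

In this subsection, $W$ is any channel satisfying the hypothesis of Theorem III.3. For $Y\sim W_0$, let $H>0$ be the entropy of $\Lambda(Y)$, and let $\alpha=P(\Lambda(Y)>0)>0$. For the BEC, $H=h_b(\epsilon)$ and $\alpha=\epsilon$.

The *zero-input walk* on an invariant graph follows independent outputs drawn from $W_0$. It is killed if it draws an output with $W_{\delta_q}(y)=0$, which can happen only when $\delta_q=1$.

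**Lemma VI.1.** *Start the zero-input walk at any node of an invariant graph with at most $N$ nodes. Among its first $d+1$ positions, including the start, the expected number that are active is at most*
$$k_N:=\frac{\log N}{H}+\frac1\alpha+1.$$

*Proof.* For the walk from $q$, let $u_r(q)$ be the expected number of active positions among the first $r$. Let $n_r(q)$ be the number of distinct beliefs that it can reach in exactly $r$ steps. We claim that
$$\theta_q(j)>0\ \text{ and }\ j+r\le d-1\quad\Longrightarrow\quad\log n_r(q)\ge H\,u_r(q).\tag{8}$$

This is trivial for $r=0$. Let $r\ge1$, and write $q_y=\Phi(q,y)$. Since $\theta_q(j)>0$, we have $\delta_q<1$, so the walk is not killed at $q$. By (2), $\theta_{q_y}(j+1)>0$ for every $y$ in the support of $W_0$. The induction hypothesis thus applies at each $q_y$.

If $q$ is inactive, then
$$\log n_r(q)\ge\max_y\log n_{r-1}(q_y)\ge H\max_yu_{r-1}(q_y)\ge H\,u_r(q).$$

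Suppose that $q$ is active. After the first output $y$, the ratio of components $0$ and $j+1$ of the belief is $\delta_q\Lambda(y)/\theta_q(j)$. Each later step shifts these two components and multiplies them by the same positive factor. After $r$ steps, the belief $\theta$ therefore satisfies
$$\frac{\theta(r-1)}{\theta(j+r)}=\frac{\delta_q\Lambda(y)}{\theta_q(j)}.$$
So different values of $\Lambda(y)$ lead to disjoint sets of beliefs. Put $p_\lambda=P(\Lambda(Y)=\lambda)$ and $v_\lambda=\max\{u_{r-1}(q_y):\Lambda(y)=\lambda\}$. By Jensen's inequality,
$$\log n_r(q)\ge\log\sum_\lambda2^{Hv_\lambda}\ge\sum_\lambda p_\lambda\log\frac{2^{Hv_\lambda}}{p_\lambda}=H\Big(1+\sum_\lambda p_\lambda v_\lambda\Big)\ge H\,u_r(q).$$
This proves (8).

Now start anywhere, and wait for the first active position whose output has $\Lambda>0$. The expected number of active positions up to and including it is at most $1/\alpha$. The following node has $\theta(0)>0$. By (8) with $j=0$ and $r=d-1$, the next $d-1$ positions contain at most $(\log N)/H$ active ones on average. At most one of the $d+1$ positions remains. ∎

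### B. From active slots to rate

*Proof of Proposition III.1.* Let $\rho$ be the claimed bound, and consider an invariant graph of positive rate with at most $N$ nodes. By (5), it suffices to show that $J\le\rho\,\mathbb ET$ for the cycle starting at any node with belief $\mathbf e_d$.

For $t=g(d+1)+j$ with $0\le j\le d$, define the weight $w_t=\epsilon^g2^{-\rho j}$. Let $\phi_t$ be the probability that the zero-input walk from the starting node is alive and at an active node at slot $t$. Summing over the possible output words of the cycle gives
$$\mathbb E\frac{w_\tau}{F}=\sum_{y:P(y)>0}P_\epsilon(y)\,w_{|y|-1}=\bar\epsilon\sum_{t\ge0}w_t\phi_t.$$

By Lemma VI.1 and the Markov property, the $\phi_t$ in any $d+1$ consecutive slots sum to at most $K$. Since $\phi_t\le1$ and $2^{-\rho j}$ decreases in $j$,
$$\mathbb E\frac{w_\tau}{F}\le\bar\epsilon\sum_{g\ge0}\epsilon^gZ_K(\rho)=Z_K(\rho).$$
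Put $G=\lfloor\tau/(d+1)\rfloor$. By (3) and Jensen's inequality, $J\le\log Z_K(\rho)+\mathbb E\log(1/w_\tau)$. Therefore
$$J-\rho\,\mathbb ET\le\log Z_K(\rho)-\Big((d+1)\rho-\log\frac1\epsilon\Big)\mathbb EG-(d+1)\rho.$$

At most one $1$ is sent in $d+1$ consecutive slots, and it is erased with probability $\epsilon$. Hence $P(G\ge g)\ge\epsilon^g$, and $\mathbb EG\ge\epsilon/\bar\epsilon$. Since $(d+1)\rho\ge\log(1/\epsilon)$, we obtain
$$\bar\epsilon\,(J-\rho\,\mathbb ET)\le\bar\epsilon\log Z_K(\rho)+\epsilon\log\frac1\epsilon-(d+1)\rho.$$
The right side decreases in $\rho$ and vanishes at $\rho_K\le\rho$. It is therefore nonpositive. ∎

## VII. Proof of Theorem III.2

*Proof.* Consider an invariant graph of rate $C_d$. By (4) and (5), some node $q$ with belief $\mathbf e_d$ starts a cycle with $J=C_d\,\mathbb ET$. Denote its function $F$ by $F_0$.

*Every word in $\{0,?\}^*$ leads from $q$ to an active node.* Suppose otherwise. Then $F_0(y^*)=0$ for some $y^*=(w,1)$ with $w\in\{0,?\}^t$. Consider a second cycle, which sends $1$s at slots $t,\ t+d+1,\ t+2(d+1),\dots$ until one is received. It carries no information, has finite mean length $T_1$, and has $F_1(y^*)=1$.

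Let the transmitter privately choose the second cycle with probability $\lambda$, and the first otherwise. The resulting cycle has $F=\bar\lambda F_0+\lambda F_1$. By (3),
$$J=\sum_yP_\epsilon(y)F(y)\log\frac1{F(y)}.$$
Apply the concavity of $x\log(1/x)$ to each term with $y\ne y^*$, and evaluate the term at $y^*$ exactly. Since $\mathbb ET$ is affine in $\lambda$, this gives
$$J-C_d\,\mathbb ET\ge P_\epsilon(y^*)\,\lambda\log\frac1\lambda-\lambda C_dT_1.$$
The right side is positive for small $\lambda$, contradicting (4).

*The lower bound.* Consider the node reached from $q$ by $w\in\{0,?\}^*$, and pad $w$ on the left with $0$s. By (2), for $s<d$, the belief there has $\theta(s)>0$ exactly when the $(s+1)$-th last symbol of $w$ is $?$. So there are at least $2^d$ active nodes. There are also $d$ inactive nodes with beliefs $\mathbf e_0,\dots,\mathbf e_{d-1}$. Hence $N_d^*\ge2^d+d$.

*The cases of equality.* Theorem II.2 gives equality in the stated cases. Conversely, suppose that the graph has exactly $2^d+d$ nodes. Then there is exactly one active node for each erasure pattern of length $d$.

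From any active node $v$, a run of $d$ erasures leads to the same node $q^*$. By (2), $\theta_{q^*}(d-1)=\delta_v$. So all active nodes use the same input probability $a$. It follows that $\theta_{q^*}(d)=1-da$, and the condition $a\le\theta_{q^*}(d)$ gives $a\le1/(d+1)$. The rate of the graph is $R(a)$.

The derivative $R'(\delta)$ has the sign of $(1+d\bar\epsilon)\log(1-\delta)-\log\delta$. This expression decreases in $\delta$, and at $\delta=1/(d+1)$ it equals
$$\log d-d\bar\epsilon\log(1+1/d).$$
This is positive if $d\ge3$, or if $d=2$ and $\epsilon>\epsilon_0$. In these cases, $R(a)\le R\big(\frac1{d+1}\big)$.

Now perturb the uniform vector by adding $\eta$ to $a_0$ and subtracting $\eta$ from $a_d$. At $\eta=0$, the function $\tilde R$ equals $R\big(\frac1{d+1}\big)$, and its derivative in $\eta$ is
$$R'\Big(\frac1{d+1}\Big)\frac{1-\epsilon^d}{\sum_{i=0}^d\epsilon^i}>0.$$
By Lemma IV.2, $C_d>R\big(\frac1{d+1}\big)\ge R(a)$, a contradiction. This proves part 1.

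*Part 2.* As $\epsilon\to1$, the function $\tilde R(\vec a)/\bar\epsilon$ converges uniformly to $\frac1{d+1}\sum_ih_b(a_i)$. On the compact set $\{a_i\ge0,\ \sum_ia_i\le1\}$, the only maximizer of this limit is the uniform vector. So, for $\epsilon$ close enough to $1$, every maximizer of $\tilde R$ lies in the neighbourhood given by Lemma IV.2. That lemma yields an invariant graph of rate $U_d$ with at most $(d+1)2^d+d$ nodes. Theorems II.1 and II.3 then give $C_d=U_d$. ∎

## VIII. Proof of Theorem III.3

*Proof.* Consider a stationary invariant graph with $N$ nodes and rate $C_d$. At most one $1$ is sent in $d+1$ consecutive slots. Up to and including that slot, the nodes follow a zero-input walk. After it, they follow a second such walk. By Lemma VI.1, the stationary probability $p$ of being at an active node satisfies
$$p\le\frac{2k_N}{d+1}.\tag{9}$$
The constraint also gives $x:=(d+1)\,\mathbb E\delta_Q\le1$.

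We compare the graph with strategies that operate in rounds of $K\le d$ consecutive slots. Each round contains one $1$, at a position $M$ that is uniform on $\{1,\dots,K\}$ given all earlier outputs. By the chain rule, a round contributes $I_K=I(M;Y_1,\dots,Y_K)$ to the sum in (1). Let $\omega$ be the $W_1$-probability of the outputs with $W_0(y)=0$. All constants below depend only on $W$.

*Case 1: $\omega>0$.* We have
$$I(\delta)=\bar\delta D(W_0\|W_\delta)+\delta D(W_1\|W_\delta)\le\omega\delta\log\frac1\delta+O(\delta).$$
Jensen's inequality over the active nodes, together with (9), gives
$$(d+1)C_d\le\omega x\log\frac{2k_N}{x}+O(1)\le\omega\log k_N+O(1).$$

On the other hand, a round reveals $M$ with probability at least $\omega$, so $I_K\ge\omega\log K$. Use independent rounds separated by $d$ zeros, with $K=\lfloor d/\log d\rfloor$. Then
$$(d+1)C_d\ge\frac{(d+1)\,\omega\log K}{K+d}\ge\omega\log K-O(1).$$
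Hence $k_N=\Omega(d/\log d)$.

*Case 2: $\omega=0$.* Put $D_*=D(W_1\|W_0)<\infty$. By Pinsker's inequality, there is a $c_1>0$ such that
$$I(\delta)=\delta D_*-D(W_\delta\|W_0)\le\delta D_*-c_1\delta^2.$$
Setting $\delta=1$ shows that $c_1\le D_*$. By Cauchy–Schwarz, $\mathbb E\delta_Q^2\ge(\mathbb E\delta_Q)^2/p$. Using (9), we get
$$(d+1)C_d\le D_*x-\frac{c_1x^2}{2k_N}\le D_*-\frac{c_1}{2k_N},\tag{10}$$
since the middle expression increases on $0\le x\le1$.

For the comparison strategy, let $\Sigma_i=\sum_{j\le i}\Lambda(Y_j)$ within a round, with $\Sigma_0=0$. Under $W_0$, the variable $\Lambda(Y)$ has mean $1$ and a finite variance $\chi^2$. Under $W_1$, it has mean $1+\chi^2$. Hence
$$I_K=D_*-\mathbb E\log\frac{\Sigma_K}{K}\ge D_*-\log\Big(1+\frac{\chi^2}{K}\Big).$$

We link successive rounds by posterior matching [12]. After a round, the posterior distribution function of $M$ is $\Pi_i=\Sigma_i/\Sigma_K$. The transmitter draws $U$ uniformly from $(\Pi_{M-1},\Pi_M]$ and takes $M'=\lceil KU\rceil$ as its next position. Given the outputs, $U$ is uniform on $(0,1]$, so $M'$ is uniform.

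Both parties can compute
$$\Delta=\Big\lceil\max_{0\le i\le K}(i-K\Pi_i)\Big\rceil\ge0.$$
Since $M'>K\Pi_{M-1}\ge M-1-\Delta$, we have $M'\ge M-\Delta$. The constraint therefore holds if the next round starts $d+1+\Delta$ slots after the start of the current one.

The identity $i-K\Pi_i=(i-\Sigma_i)+\Pi_i(\Sigma_K-K)$ gives $\Delta\le1+2\max_i|\Sigma_i-i|$. Replacing $Y_M$ by a draw from $W_0$ changes each $\Sigma_i$ by at most $\max\Lambda$, and turns $\Sigma_i-i$ into a martingale. By Doob's inequality, $\mathbb E\Delta=O(\sqrt K)$.

The outputs of different rounds are independent and identically distributed. Taking $K=\lfloor d^{2/3}\rfloor$ in this strategy, (1) and the renewal-reward theorem give
$$(d+1)C_d\ge\frac{(d+1)I_K}{d+1+\mathbb E\Delta}\ge D_*-O\Big(\frac1K+\frac{\sqrt K}{d}\Big)=D_*-O(d^{-2/3}).$$
Comparison with (10) gives $k_N=\Omega(d^{2/3})$.

In both cases, the claim follows because $\log N=Hk_N-O(1)$. ∎

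## IX. Conclusions and Future Work

For the $(d,\infty)$-RLL input-constrained BEC with fixed $\epsilon$, we determined the best BCJR-invariant rate at every superpolynomial graph size, to within $o(1/d)$. The rate of [1] can be obtained with far fewer than $2^d$ nodes, but not with polynomially many. Attaining capacity takes at least as many nodes as the graph of [1]. A search over small invariant graphs therefore cannot approach capacity when $d$ is large.

Theorem III.1 does not give the constant term for graphs of polynomial size. We also do not know whether the exponent $2/3$ in Theorem III.3 can be raised to $1$ for the binary symmetric channel. Lemma VI.1 relies on exact invariance, and it would be useful to know how much size can be saved by allowing the beliefs to be approximate.

## Appendix A

We prove Lemma V.1.

*Proof.* For $K\le d+1$, equation (6) gives
$$\rho_K\le\frac{\bar\epsilon\log(d+1)+1}{d+1}=(\log e+o(1))\,\mu,$$
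which is at most $2\mu$ for large $d$. Let $K_0=\lfloor d/\log^2d\rfloor$.

If $K\le K_0$, then $\mu K\to0$ uniformly. Both $Z_K(\rho_K)$ and $(1-e^{-\mu K})/\mu$ then equal $(1+o(1))K$.

If $K>K_0$, then $(1-o(1))K_0\le Z_K(\rho_K)\le d+1$. By (6), $\rho_K\ln2=(1+o(1))\mu$ uniformly. Multiplying $z>0$ by $1+o(1)$ changes $1-e^{-z}$ by a factor $1+o(1)$, uniformly in $z$. Hence
$$Z_K(\rho_K)=\frac{1-2^{-\rho_KK}}{1-2^{-\rho_K}}=(1+o(1))\,\frac{1-e^{-\mu K}}{\mu}.$$
In both cases, substitution into (6) completes the proof. ∎

## Appendix B

We prove Corollary III.1.

*Proof.* We first note that $C_d=\sup_NL_d(N)$. Take a maximizing strategy of length $n$ in (1), started in state $d$, and use its output histories as nodes. Follow each complete history by $d$ inactive slots. Then enter one further inactive node, which loops on $?$ and returns to the root on $0$. This is an invariant graph, and its rate tends to $C_d$ as $n\to\infty$.

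Choose $N(d)\ge2^d$ with $L_d(N)\ge C_d-d^{-2}$. Theorem III.1 gives
$$d\,C_d=\bar\epsilon\log\frac1\mu+\epsilon\log\frac1\epsilon+o(1)\sim\bar\epsilon\log d.\tag{11}$$

1. The quantity $(1-e^{-\mu\kappa})/\mu$ is within a constant factor of $\min\{\kappa,1/\mu\}$. So $\Psi(\kappa)=(\beta+o(1))\bar\epsilon\log d$, and the claim follows from Theorem III.1 and (11). For $\beta=0$, first increase $\log N$ to $\max\{\log N,\lceil\log^2d\rceil\}$, and use the monotonicity of $L_d$.

2. A direct expansion gives
$$d\,R\Big(\frac1{d+1}\Big)=\frac{\bar\epsilon}{2-\epsilon}\log(ed)+o(1).$$
Let $\kappa\sim\lambda\,\epsilon^{\epsilon/\bar\epsilon}(ed)^{1/(2-\epsilon)}$ for a constant $\lambda>0$. Then $\mu\kappa\to0$, and Theorem III.1 gives
$$d\Big(L_d(N)-R\Big(\frac1{d+1}\Big)\Big)\to\bar\epsilon\log\lambda.$$
The limit is positive for $\lambda>1$ and negative for $\lambda<1$. The claim follows by monotonicity.

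3. Here $\mu\kappa\to x$. Subtract the formula of Theorem III.1 from (11). ∎
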